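\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Order}{\mathrm{O}}
\newcommand{\tS}{\tau_{\mathrm{SUM}}}
\newcommand{\tM}{\tau_{\mathrm{MAX}}}
\newcommand{\lev}{\mathrm{lev}}

\title{The Convergence Time of Swap Games on Trees\\ with Local Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{swap game (SG)}, each of $n$ players occupies a vertex and may replace
one incident edge to reduce the sum (SUM-SG) or the maximum (MAX-SG) of its
distances to the others. We study \emph{pessimistic} players, who see the graph
up to distance $k$ and swap only when they gain in every graph consistent with
this view. Yoshimura and Yamauchi (2019) showed that, from an initial tree, both
games converge within $\Order(n^3)$ swaps, and asked whether this is tight.
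We bound the length of the longest sequence of improving swaps from a tree.
For the MAX-SG it is $\Theta(n)$ when $k=3$ and $\Theta(n^2+nk^2)$ when
$4\le k\le n$. For the SUM-SG it is $\Order(k^{3/2}n^{5/2}\log n)$ for every $k$,
and it is $\min\{k^{3/2}n^{5/2},n^3\}$ up to polylogarithmic factors when
$k\ge\log n$. For fixed $k\geq 200$, its exponent lies between $5/2-100/k$ and
$5/2$. When $k=\Omega(n)$, and in particular with global information, both games
need $\Theta(n^3)$ swaps in the worst case.
\end{abstract}

\section{Introduction}

Many communication networks have no designer. Their links are chosen and
revised by participants who care about their own connection quality and who know
only their surroundings. Two questions arise for such a network: how good its
stable states are, and how long it takes to reach one. This paper is about the
second question.

The \emph{network creation game} of Fabrikant et al.~\cite{FLMPS03} is the
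standard model of this process. Alon et al.~\cite{ADHL13} removed its edge price
by allowing a player only to exchange one incident edge for another. The
resulting \emph{swap game} is called the SUM-SG or the MAX-SG according to
whether a player minimizes its total or its largest distance. With global
information, both games converge from any tree within $\Order(n^3)$ improving
swaps, by results of Lenzner~\cite{L11} and of Kawald and Lenzner~\cite{KL13}.

Yoshimura and Yamauchi~\cite{YY19} combined swaps with the locality model of
Bil\`o et al.~\cite{BGLP16}, in which a \emph{pessimistic} player sees its
$k$-neighborhood and assumes the worst about the rest. They proved that the
$\Order(n^3)$ bound holds for every $k$, and that the Price of Anarchy (PoA) on
trees is $\Theta(n)$ for $k\le3$ and constant for $k\ge4$. Their bounds on the
PoA are asymptotically tight. They left better upper bounds and lower bounds on
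the number of swaps as an open problem.

\subsection{Our results}

Let $\tS(n,k)$ and $\tM(n,k)$ be the largest number of successive improving
swaps that pessimistic players with $k$-local information can perform, starting
from a tree on $n$ vertices. As in the convergence theorems of~\cite{YY19}, any
player may move, and it may choose any improving swap. Nobody moves when
$k\le2$~\cite{YY19}. Put
\[
M(n,k)=\min\{k^{3/2}n^{5/2},\,n^3\}.
\]
All constants hidden in our asymptotic notation are absolute.
\begin{itemize}
\item For every $k$, $\tS(n,k)=\Order(M(n,k)\log n)$
(Theorem~\ref{t:sum-up}). For $k\ge200$,
$\tS(n,k)=\Omega(M(n,k)\,n^{-100/k}/\log^5n)$ (Theorem~\ref{t:sum-low}).
Thus $M(n,k)$ is the correct order, up to polylogarithmic factors, for all
$k\ge\log n$.
\item $\tM(n,3)=\Theta(n)$, and $\tM(n,k)=\Theta(n^2+nk^2)$ for $4\le k\le n$
(Theorems~\ref{t:max-up} and~\ref{t:max-low}).
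\item When $k=\Omega(n)$, both quantities are $\Theta(n^3)$
(Theorems~\ref{t:sum-cubic} and~\ref{t:max-low}). Hence the cubic bounds
of~\cite{L11,KL13} for global information are tight.
\end{itemize}
For example, when $k=4$, players reach a tree of constant PoA within
$\Order(n^{5/2}\log n)$ swaps in the SUM-SG and $\Order(n^2)$ swaps in the MAX-SG.
The two games also respond differently to a growing view. The MAX-SG stays
quadratic up to $k=\sqrt n$, while the SUM-SG is already nearly cubic at
$k=n^{1/3}$. For a fixed $k$, our two bounds for the SUM-SG do not meet.

\subsection{Related works}

To the best of our knowledge, $\Order(n^3)$ was the best upper bound for both
games for every $k\geq3$, and no matching lower bound was known even with global
information. Cord-Landwehr and Lenzner~\cite{CL15} also obtained $\Order(n^3)$
for the SUM-SG on trees with local players who can probe their true cost.
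Coordination helps considerably. With global information, if a player of maximum
cost always performs a best swap, then the SUM-SG takes $\Order(n)$
swaps~\cite{L11} and the MAX-SG takes $\Theta(n\log n)$ swaps~\cite{KL13}. Our
lower bounds use adversarial orders and swaps that need not be best responses.

We use several earlier ideas. Lemma~\ref{l:char} is a version for swaps of the
description of worst-case graphs in~\cite{BGLP16}; see also
\cite[Lemma~8]{YY19}. Our upper bound for the MAX-SG refines the argument
of~\cite{KL13}, which counts swaps separately for each diameter. Our potential
for the SUM-SG is a minimum over pseudometrics, in the spirit of the metric
relaxation of correlation clustering~\cite{CGW05}, and we analyze it by a cloning
step similar to Zykov's symmetrization~\cite{Z49}.

\subsection{Organization}

Section~\ref{s:pre} defines the games and characterizes improving swaps in a
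tree. Section~\ref{s:up} proves the upper bounds and Section~\ref{s:low} the
lower bounds. Section~\ref{s:con} lists the remaining questions.

\section{Preliminaries}\label{s:pre}

The players are the vertices of a connected graph $G=(V,E)$ with $|V|=n$.
We write $d_G$, or simply $d$, for the distance, and $\log$ for the binary
logarithm. The cost $c_u(G)$ of a player $u$ is $\sum_x d_G(u,x)$ in the SUM-SG
and $\max_x d_G(u,x)$ in the MAX-SG. It is infinite in a disconnected graph. The
\emph{social cost} is $SC(G)=\sum_u c_u(G)$.

The \emph{view} of $u$ is the subgraph induced by the vertices within distance
$k$ of $u$. These vertices are \emph{visible}, and those at distance exactly $k$
form the \emph{frontier}. A finite connected graph $H$ is \emph{compatible} if
$u$ has the same view in $H$ as in $G$. Players do not know $n$.

A player $u$ \emph{moves from $v$ to $w$} when it replaces the edge $uv$ by a new
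edge $uw$, where $w$ is visible. A prime denotes the graph after the swap. The
swap is \emph{improving} if $c_u(H')<c_u(H)$ for every compatible $H$. One player
moves at a time, and a graph with no improving swap is an \emph{equilibrium}.
A larger view has fewer compatible graphs, so $\tS$ and $\tM$ are nondecreasing
in $k$. The case $k\ge n$ is the game with global information.

Since $G$ is itself compatible, an improving swap lowers the true cost of $u$ and
turns a tree into a tree. For a swap in a tree $G$, let $A$ and $B$ be the
components of $G-uv$ that contain $u$ and $v$, respectively. We may assume
$w\in B$. Let $U$ be the set of visible vertices of $B$, and put
\[
\delta(x)=d(v,x)-d(w,x)\qquad(x\in B).
\]
The swap subtracts $\delta(x)$ from $d(x,y)$ for all $x\in B$ and $y\in A$, and it
changes no other distance. We have $|\delta(x)|\le d(v,w)\le k$. An invisible
vertex of $B$ has the same value of $\delta$ as the frontier vertex on its path
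to $u$.

\begin{lemma}\label{l:char}
Consider a swap of $u$ in a tree.
\begin{enumerate}
\item[(i)] In the SUM-SG, it is improving if and only if
$\sum_{x\in U}\delta(x)\ge1$ and $\delta(x)\ge0$ for every $x\in B$ with
$d(u,x)\ge k$.
\item[(ii)] In the MAX-SG, it is improving if and only if $c_u(T')<c_u(T)$, where
$T$ is the view of $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
The view $T$ is compatible, so $c_u(T')<c_u(T)$ is necessary in both games. In
the SUM-SG this says $\sum_{x\in U}\delta(x)\ge1$. If a frontier vertex $x$ has
$\delta(x)<0$, then attaching many leaves to $x$ gives a compatible graph in
which the swap increases the sum. Hence the conditions are necessary.

Conversely, let $H$ be compatible. A visible vertex $x$ satisfies
$d_H(u,x)=d_T(u,x)$ and $d_{H'}(u,x)\le d_{T'}(u,x)$. A shortest path from $u$ to
any other vertex passes through the frontier, and its part beyond the frontier
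survives the swap. In case (i) no frontier vertex gets farther from $u$, so no
invisible vertex does, and the sum decreases. In case (ii) every visible vertex
ends at distance at most $c_u(T')\le k-1$. So every frontier vertex, and hence
every invisible vertex, gets strictly closer. As $c_u(T')<c_u(T)\le c_u(H)$, the
maximum decreases.
\end{proof}

\section{Upper bounds for pessimistic players}\label{s:up}

We first give a new potential function for the SUM-SG. We then show that the
social cost is almost a potential function for the MAX-SG.

\subsection{Convergence of the SUM-SG}

An improving swap lowers $SC(G)$ by $2|A|\sum_{x\in B}\delta(x)\ge2$, which gives
the bound $\Order(n^3)$ of~\cite{L11,YY19}. To obtain a potential of smaller
range, we discount distant pairs. The discount must be almost constant on each
view, so that it does not reverse the sign of the gain. We let an optimization
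problem choose it.

Put $S=4k^{3/2}\sqrt n$. For a tree $G$ and a pseudometric $\rho$ on $V$, define
\[
F(G,\rho)=\sum_{\{x,y\}}\Bigl((d_G(x,y)+S)\,e^{-\rho(x,y)}+2S\rho(x,y)\Bigr),
\qquad \Phi(G)=\min_\rho F(G,\rho),
\]
where the sum is over unordered pairs of distinct vertices. The minimum exists
because the pseudometrics form a closed set and $F(G,\rho)$ tends to infinity
with $\max\rho$. Taking $\rho=\ln n$ on all distinct pairs shows that
\begin{equation}\label{e:range}
0\le\Phi(G)=\Order(Sn^2\log n).
\end{equation}

\begin{lemma}\label{l:flat}
Let $\rho$ attain $\Phi(G)$, and let $X$ be a nonempty set of vertices within
distance $k$ of a vertex $u$. Then
\[
\frac1{|X|}\sum_{x\in X}\sum_{z\in X}\rho(x,z)\le\frac1{4k}.
\]
\end{lemma}
\begin{proof}
For $z\in X$, let $\pi_z$ map $X$ to $z$ and fix all other vertices. Let $\rho^*$
be the average, over $z\in X$, of the pseudometrics
$\rho(\pi_z(\cdot),\pi_z(\cdot))$. It vanishes on $X\times X$ and agrees with
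$\rho$ on pairs outside $X$. For $x\in X$ and $y\notin X$ it equals
\[
\bar\rho(y)=\frac1{|X|}\sum_{z\in X}\rho(z,y).
\]
We estimate the change of $F$ when $\rho$ is replaced by $\rho^*$.

A pair $\{x,z\}\subseteq X$ has distance at most $2k\le S/2$. Its term changes by
\[
(d(x,z)+S)(1-e^{-\rho(x,z)})-2S\rho(x,z)\le-\tfrac S2\rho(x,z).
\]

Next, fix $y\notin X$. Put $\varepsilon_x=\bar\rho(y)-\rho(x,y)$,
$a_x=d(x,y)+S$, and $a=d(u,y)+S$. Since $\sum_{x\in X}\varepsilon_x=0$, the terms
of the pairs $\{x,y\}$ with $x\in X$ change in total by
\[
e^{-\bar\rho(y)}\sum_{x\in X}\bigl(a_x(1-e^{\varepsilon_x})+a\varepsilon_x\bigr).
\]
As a function of $\varepsilon_x$, a summand is largest when
$e^{\varepsilon_x}=a/a_x$. So it is at most
\[
a_x-a+a\ln\frac a{a_x}\le\frac{(a-a_x)^2}{a_x}\le\frac{k^2}S .
\]
The minimality of $\rho$ now gives
$0\le-\frac S4\sum_{x,z\in X}\rho(x,z)+n|X|k^2/S$. The claim follows from
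$4nk^2/S^2=1/(4k)$.
\end{proof}

\begin{theorem}\label{t:sum-up}
Every improving swap of the SUM-SG in a tree lowers $\Phi$ by at least $1/3$.
Consequently, $\tS(n,k)=\Order(\min\{k^{3/2}n^{5/2}\log n,\,n^3\})$ for every $k$.
\end{theorem}
\begin{proof}
Let $u$ perform an improving swap, and let $\rho$ attain $\Phi(G)$. Define
$\bar\rho$ as above with $X=U$. By Lemma~\ref{l:char}, $\delta\ge0$ on
$B\setminus U$. Therefore
\[
\Phi(G)-\Phi(G')\ge F(G,\rho)-F(G',\rho)
\ge\sum_{y\in A}\sum_{x\in U}\delta(x)e^{-\rho(x,y)}.
\]
Fix $y\in A$ and put $\varepsilon_x=\bar\rho(y)-\rho(x,y)$. The triangle
inequality gives $|\varepsilon_x|\le\frac1{|U|}\sum_{z\in U}\rho(x,z)$, so
$\sum_{x\in U}|\varepsilon_x|\le1/(4k)$ by Lemma~\ref{l:flat}. Since
$|e^\varepsilon-1|\le2|\varepsilon|$ for $|\varepsilon|\le1$, we obtain
\[
\sum_{x\in U}\delta(x)e^{-\rho(x,y)}
\ge e^{-\bar\rho(y)}\Bigl(\sum_{x\in U}\delta(x)-2k\sum_{x\in U}|\varepsilon_x|\Bigr)
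\ge\tfrac12e^{-\bar\rho(y)} .
\]
Thus every $y\in A$ contributes a positive amount. Lemma~\ref{l:flat} with
$X=\{u,x\}$ gives $\rho(u,x)\le1/4$ for each $x\in U$. Hence $y=u$ contributes at
least $e^{-1/4}/2>1/3$. The bound on $\tS$ follows from \eqref{e:range} and the
cubic bound above.
\end{proof}

\subsection{Convergence of the MAX-SG}

\begin{lemma}\label{l:max}
An improving swap of the MAX-SG in a tree of diameter $D$ does not increase the
diameter. It strictly lowers the social cost if the diameter remains $D$, and
also if $D\ge4k$.
\end{lemma}
\begin{proof}
Put $a=c_u(A)$, $r=c_v(B)$, and $r'=c_w(B)$. Since $u$ gains,
$\max\{a,1+r'\}<\max\{a,1+r\}$. Hence $r'<r$ and $a\le r$. Each $x\in A$ strictly
gains, because
\[
c_x(G')\le d(x,u)+r<d(x,u)+1+r\le c_x(G).
\]
The longest path between $A$ and $B$ shrinks from $a+1+r$ to $a+1+r'$, so the
diameter does not increase. It remains to show that no $y\in B$ loses in the two
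stated cases.

Suppose that $G'$ has diameter $D$. A path inside $A$ has length at most
$2a<a+1+r\le D$. So a longest path of $G'$ lies in $B$, and it is also a longest
path of $G$. In a tree, the cost of any vertex is its distance to the farther end
of a longest path. Hence $c_y(G')=c_y(G)$.

Suppose that $D\ge4k$ and $c_y(G')>c_y(G)$. Then $\delta(y)<0$, and a farthest
vertex from $y$ in $G'$ lies in $A$. By Lemma~\ref{l:char}, all visible vertices
end within distance $k-1$ of $u$. So $A$ contains no frontier vertex, and
$\delta>0$ on and beyond the frontier. It follows that $y$ and all of $A$ are
visible. Then $c_y(G')\le2k-2<D/2\le c_y(G)$, a contradiction.
\end{proof}

\begin{theorem}\label{t:max-up}
For every $k$, $\tM(n,k)\le n^2+8nk^2$. Moreover, $\tM(n,3)\le n$.
\end{theorem}
\begin{proof}
The social cost is a positive integer of size at most $nD$. By
Lemma~\ref{l:max}, at most $n^2$ swaps are made while $D\ge4k$, and at most $nD$
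swaps are made at each diameter $D<4k$. Summing gives the first bound.

Let $k=3$. After a swap, $v$ is at distance at least two from $u$. So the cost of
$u$ in its view falls from three to two. This forces $u$ and $w$ to be the only
neighbors of $v$. A vertex at distance three from $u$ must get closer, so it is a
neighbor of $w$. Thus $w$ was not a leaf and $v$ becomes one, and each swap
increases the number of leaves.
\end{proof}

\section{Lower bounds for pessimistic players}\label{s:low}

We begin with tools for the SUM-SG and a short construction for large views. We
then give the main construction, which nearly matches Theorem~\ref{t:sum-up}.
The MAX-SG is treated last.

\subsection{Weights and ladders}

In the constructions for the SUM-SG, the tree is rooted and a moving player
always replaces the edge to its parent. It therefore carries its subtree $A$
with it. In a rooted tree $T$, let $\lev(x)$ be the distance from the root $r$ to
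$x$. The \emph{weight} of $x$ is
\[
\omega_T(x)=\sum_{y\in T}\lev(\mathrm{lca}(x,y)),
\]
where $\mathrm{lca}$ is the lowest common ancestor. Equivalently, it is the sum
of the subtree sizes of the vertices on the path from $r$ to $x$, excluding $r$.
Summing $d(x,y)=\lev(x)+\lev(y)-2\lev(\mathrm{lca}(x,y))$ over $y$ gives
\begin{equation}\label{e:weight}
c_x(T)=c_r(T)+|T|\,\lev(x)-2\omega_T(x).
\end{equation}

\begin{lemma}\label{l:rules}
In the SUM-SG, let $u$ move from its parent $v$ to $w\in B$.
\begin{enumerate}
\item[(i)] Let $K$ be a connected part of $B$ that contains $v$ and $w$ and lies
at distance less than $k$ from $u$. If $c_w(K)<c_v(K)$ and $\delta\ge0$ on
$B\setminus K$, then the swap is improving.
\item[(ii)] Let $\lev(v)=\lev(w)$, and let $T$ be the subtree of $B$ rooted at a
common ancestor of $v$ and $w$. Suppose that the two branches of $B$ below
$\mathrm{lca}(v,w)$ that contain $v$ and $w$ lie at distance less than $k$ from
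$u$. If $\omega_T(w)>\omega_T(v)$, then the swap is improving.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from Lemma~\ref{l:char}, as
$\sum_{x\in K}\delta(x)=c_v(K)-c_w(K)$. In part (ii), $\delta$ vanishes outside
the two branches, and its sum is $2(\omega_T(w)-\omega_T(v))$
by~\eqref{e:weight}.
\end{proof}

Passing from a vertex to a child whose subtree has $s$ vertices raises the cost
by $|T|-2s$. This gives the following lemma.

\begin{lemma}\label{l:ballast}
Let $n\ge4$. If $T$ has at most $n$ vertices and at least $3n/4$ of them are
leaves attached to the root, then $c_x(T)$ grows by at least $n/2$ and at most $n$
along each edge leading away from the root.
\end{lemma}

We next construct trees in which a player can make many small improvements. For
integers $\beta\ge2$ and $h,\Delta\ge1$, the \emph{ladder}
$\Lambda(\beta,h,\Delta)$ is obtained from the complete $\beta$-ary tree of height
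$h$. The $q=\beta^h$ leaves of that tree are called \emph{rungs}. Number the
children of each vertex $0,\dots,\beta-1$. To every vertex of height $j<h$ and
number $i$, attach $i\beta^j\Delta$ new leaves.

The subtree of such a vertex has size $i\beta^j\Delta$ plus a quantity that
depends only on $j$. Reading the numbers along a path as digits in base $\beta$,
we see that the weights of the rungs form an arithmetic progression with
difference $\Delta$. The ladder has height $h+1$, and its size is at most
\[
2q+hq\Delta(\beta-1)/2\le2h\beta q\Delta .
\]
If a path of the same length is attached to each rung, then the $q$ vertices at
any one level of these paths also have weights in arithmetic progression with
difference $\Delta$.

A \emph{slim ladder} is the following variant of $\Lambda(2,h,1)$. Replace the
edge above each vertex of height $j$ by a path of $2^{\lfloor j/2\rfloor}$ edges,
and attach only $i2^{\lceil j/2\rceil}$ leaves to the vertex. Each of these leaves
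is counted $2^{\lfloor j/2\rfloor}$ times where it was counted once. So the
$q=2^h$ rungs still have equal levels and consecutive weights. The size is at most
$1+\sum_{j<h}2^{h-j}(2^{\lfloor j/2\rfloor}+2^{\lceil j/2\rceil})=\Order(q)$.

\subsection{The SUM-SG with large views}

\begin{theorem}\label{t:sum-cubic}
There is a constant $k_0$ such that $\tS(n,k)=\Omega(nk^2)$ for $k_0\le k\le n$.
In particular, $\tS(n,k)=\Theta(n^3)$ when $k=\Omega(n)$.
\end{theorem}
\begin{proof}
Let $q$ be the largest power of two not exceeding $\eta k$, for a small absolute
constant $\eta>0$. Take a path $x_{-2q}\dots x_{2q}$ rooted at $x_0$, and identify
each of $x_q$ and $x_{-q}$ with the root of a slim ladder with $q$ rungs. Attach a
further path of $5q$ edges to $x_0$, with $\lfloor n/10\rfloor$ leaves, the
\emph{drivers}, at its end. Attach one leaf, the \emph{runner}, to the heaviest
rung of one ladder. All remaining vertices are leaves of $x_0$. For small $\eta$
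there are at least $3n/4$ of them, we have $4q<n/2$, and the diameter stays below
$k$ throughout. So every swap that lowers the true cost is improving.

The drivers act one after another. Each moves successively to
\[
x_{2q},\ x_{-(2q-1)},\ x_{2q-2},\ \dots,\ x_{\pm q},\ x_0 .
\]
The first and last moves are improving by Lemma~\ref{l:ballast}. Let $T$ be the
tree without the active driver and the runner. It has a symmetry that exchanges
$x_i$ with $x_{-i}$ and one ladder with the other. So each of the $q$ middle moves
lowers the driver's total distance to $T$ by at least $n/2$. It raises the
distance to the runner by at most $4q$, and hence it is improving.

Whenever the driver arrives on the side opposite to the runner, the runner visits
all rungs on the driver's side in order of increasing weight.
By~\eqref{e:weight}, its first move adds $2(q-1)$ to its total distance to $T$,
but brings it $2q$ closer to the driver. Each later move gains $2$. The runner
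thus makes at least $\lfloor n/10\rfloor q^2$ improving swaps.
\end{proof}

\subsection{The SUM-SG with small views}

When $k$ is small, a swap can trigger new swaps only nearby. We therefore build a
long chain of \emph{cells}, each of which is \emph{loaded} or \emph{unloaded}.
Unloading a cell takes many swaps. A cell can be loaded again while its successor
is unloaded, so one unloaded cell at the head sends a wave through the whole
chain. We create many waves by moving the head toward the root in small steps.

\paragraph{Parameters.}
Let $k\ge200$, and let $n$ exceed a sufficiently large absolute constant. Put
\[
p=\Bigl\lfloor\tfrac1{40}\min\{k,(n/\log n)^{1/3}\}\Bigr\rfloor,\quad
m=\Bigl\lfloor\tfrac1{40}\sqrt{n/(p\log n)}\Bigr\rfloor,\quad
\ell=5p,\quad b=\lfloor pm/2\rfloor .
\]
Then $p\ge5$, $\ell\le m$, and $8\ell\le k$, and $m$ is large. Let
$\beta=\lceil m^{1/p}\rceil$, let $h$ be the largest integer with
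$2h\beta^{h+1}\le m$, and put
\[
q=\beta^h,\qquad R=9(h+1)m,\qquad \Delta=3pR .
\]
We have $1\le h<p$ and $h+1\le\log n$. The maximality of $h$ and
$\beta\le2m^{1/p}$ give
\begin{equation}\label{e:q}
q>\frac m{2(h+1)\beta^2}\ge\frac{m\,n^{-1/p}}{8\log n}.
\end{equation}

\paragraph{Cells.}
For $1\le i\le b$, the loaded cell $C_i$ is a tree with root $z$ and the following
parts. Levels and weights inside a cell are measured from $z$.
\begin{itemize}
\item The \emph{spine} is a path $s_0s_1\dots s_{\ell-1}$ with $s_0=z$. We write
$e=s_{\ell-1}$.
\item The \emph{rod} is a path of $2\ell-1$ edges from $z$ to a vertex $y$. There
are $20R$ leaves attached to its vertices, in positions chosen below.
\item For each sign $\sigma\in\{+,-\}$, an \emph{arm} is a path
$a^\sigma_0\dots a^\sigma_{2p}$ with $a^\sigma_0=z$ and with $2R$ leaves at
$a^\sigma_{2p}$. A side path of $h$ edges leads from $a^\sigma_1$ to the
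\emph{port} $o^\sigma$.
\item A ladder $\Lambda(\beta,h,1)$ has its root attached to $z$. Its root has
$3R$ additional leaves. The rungs and the ports all have level $h+1$.
\item The \emph{whip} is a path $g_1\dots g_p$ with $g_1$ attached to $s_p$ and
with $2R$ leaves at $g_p$.
\item There are $m$ leaves, the \emph{shuttles}, all attached to the same port.
\item There are $m$ \emph{trim leaves}, each attached to one of $s_0,\dots,s_p$,
so that the levels of their parents sum to $2(b-i)$.
\end{itemize}
The $29R$ leaves counted in multiples of $R$ are \emph{heavy}. The other vertices
are \emph{light}, and there are at most $22p+3m\le8m$ of them. So light vertices
contribute at most $8mt$ to the weight of a vertex of level $t$, and this is less
than $R$ for $t=h+1$. All cells have the same size $N$, with $29R\le N\le30R$, and
have height at most $2\ell$.

Let $\sigma_j$ be the sign of $(-1)^j$. The unloaded cell differs from the loaded
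one in two ways. Each $g_j$ is a child of $a^{\sigma_j}_{p+j-1}$, with $g_p$
keeping its heavy leaves. Each trim leaf of $s_t$ is instead a child of $a^+_t$.
In both states, the shuttles may be at either port.

The \emph{moment} of a cell $C$ is $\mu(C)=\omega_C(e)$. It equals
$\mu_0=\ell(\ell-1)/2$ for an unloaded cell. For the loaded cell $C_i$ it equals
$\mu_0+f_i$, where
\begin{equation}\label{e:f}
f_i=p(p+2R)+2(b-i),\qquad 0<f_i<\Delta,\qquad f_i=f_{i+1}+2 .
\end{equation}

We write $z_i,e_i,y_i$ for the vertices $z,e,y$ of $C_i$. The \emph{chain} is
formed by attaching $z_{i+1}$ to $e_i$ for $1\le i\le b$, where $z_{b+1}$ is a
single extra vertex. For $i<b$, we place the heavy leaves of the rod so that
\begin{equation}\label{e:rod}
\omega_{C_i}(y_i)=2\mu_0+\ell N+f_{i+1}+1 .
\end{equation}
This is possible. The rod itself contributes $\ell(2\ell-1)$, and its heavy leaves
can contribute any integer from $0$ to $20R(2\ell-1)$. The right side
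of~\eqref{e:rod} lies between $\ell(2\ell-1)$ and $32\ell R\le20R(2\ell-1)$. The
placement does not affect $N$ or the moments. In $C_b$ it is arbitrary.

In the next three lemmas, every swap is between two vertices of equal level. The
moving player and the two branches involved lie within distance $3\ell$ of the
root of a cell, and $6\ell<k$. By Lemma~\ref{l:rules}(ii), it is enough to check
that the weight increases. Weights are computed without the subtree of the moving
player.

\begin{lemma}\label{l:unload}
If a loaded cell is the whole subtree of its root, then it can be unloaded by a
sequence of at least $(p-1)mq$ improving swaps.
\end{lemma}
\begin{proof}
For $j=1,\dots,p$, let $\sigma=\sigma_j$ and do the following. First, $g_j$ moves
to $a^\sigma_{p+j-1}$, carrying the rest of the whip. Then, one at a time, each
shuttle at $o^{-\sigma}$ visits all rungs in order of increasing weight and moves
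on to $o^\sigma$. For $j\ge2$ all shuttles move, which gives the stated number of
swaps.

For the move of $g_1$, we have $\omega(s_p)\le8mp<2Rp\le\omega(a^\sigma_p)$. For
$j\ge2$, put $t=p+j-2$. The parent $g_{j-1}$ of $g_j$ is attached to
$a^{-\sigma}_t$. Apart from the shuttles and $g_1,\dots,g_{j-1}$, the two arms are
identical. The shuttles contribute at most $m$ to
$\omega(a^{-\sigma}_t)-\omega(a^\sigma_t)$. The vertices $g_{j-1},\dots,g_1$
contribute the alternating sum $t-(t-1)+\cdots\pm p\le t$. Hence
\[
\omega(g_{j-1})\le\omega(a^\sigma_t)+m+t+1<\omega(a^\sigma_t)+2R
\le\omega(a^\sigma_{t+1}).
\]

While a shuttle moves, the heavy leaves of the whip hang from arm $\sigma$. So
$\omega(o^{-\sigma})<3R$, every rung has weight in $[3R,4R)$, and
$\omega(o^\sigma)\ge4R$. No other shuttle is on the ladder, so the rungs have
consecutive weights. Thus all moves of the shuttle are improving.

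Finally, each trim leaf at $s_t$ with $t\ge1$ moves to $a^+_t$. This is improving
because now $\omega(s_t)\le8mt<2Rt\le\omega(a^+_t)$.
\end{proof}

\begin{lemma}\label{l:load}
Suppose that $C_i$ is unloaded, that $C_{i+1}$ is attached to $e_i$, and that all
other descendants of $z_i$ hang from $y_i$. Then $C_i$ can be loaded by improving
swaps.
\end{lemma}
\begin{proof}
The branch of an arm has at most $4R+8m\le5R$ vertices, so a vertex of level $t$
in it has weight at most $5Rt$. Because of $C_{i+1}$, we have
$\omega(s_t)\ge Nt\ge29Rt$. Hence the trim leaves can return to the spine. Then
$g_1$ moves to $s_p$, and $g_j$ moves to $g_{j-1}$ for $j=2,\dots,p$. In each of
these swaps the old parent has weight at most $10Rp$, and the new parent has
weight at least $29Rp$.
\end{proof}

\begin{lemma}\label{l:wave}
Let $j<b$. Suppose that the subtree of $z_j$ is the part of the chain from $C_j$
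onward, and that $C_j$ is its only unloaded cell. Then there is a sequence of
improving swaps, containing $b-1-j$ unloadings as in Lemma~\ref{l:unload}, that
ends with the same part of the chain with all cells loaded.
\end{lemma}
\begin{proof}
For $i=j,\dots,b-1$, we perform four steps. Before them, $C_i$ is the only
unloaded cell of this part of the chain.
\begin{enumerate}
\item The player $z_{i+2}$ moves from $e_{i+1}$ to $y_i$.
\item The cell $C_i$ is loaded by Lemma~\ref{l:load}.
\item If $i+1<b$, the cell $C_{i+1}$ is unloaded by Lemma~\ref{l:unload}.
\item The player $z_{i+2}$ moves back to $e_{i+1}$.
\end{enumerate}
Both $e_{i+1}$ and $y_i$ are $2\ell-1$ levels below $z_i$. In the tree
$C_i\cup C_{i+1}$ rooted at $z_i$, the weight of $y_i$ is given
by~\eqref{e:rod}, and
\[
\omega(e_{i+1})=\mu(C_i)+\ell N+\mu(C_{i+1}).
\]
In step 1 this is $2\mu_0+\ell N+f_{i+1}=\omega(y_i)-1$. In step 4 it is at least
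$2\mu_0+\ell N+f_i=\omega(y_i)+1$, by~\eqref{e:f}. So both swaps are improving.
\end{proof}

We call the sequence in Lemma~\ref{l:wave} a \emph{wave}. It remains to unload the
head of the chain many times.

\begin{theorem}\label{t:sum-low}
For all $k\ge200$,
\[
\tS(n,k)=\Omega\Bigl(\frac{\min\{k^{3/2}n^{5/2},\,n^3\}}{n^{100/k}\log^5n}\Bigr).
\]
\end{theorem}
\begin{proof}
A \emph{track} is a ladder $\Lambda(\beta,h,\Delta)$ with a path of $p-1$ further
vertices attached to each rung. Its \emph{sites} are the $pq$ rungs and path
vertices, and their levels are less than $2p$. We order the sites by decreasing
level, and within a level by increasing weight.

The initial tree has a root $r$, which is also the root of two tracks with sites
$x^+_1,\dots,x^+_{pq}$ and $x^-_1,\dots,x^-_{pq}$. The chain, with all cells
loaded, is attached to $r$ by $z_1$. The chain has at most $15pmR+1$ vertices, and
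each track has at most $m\Delta+pm\le4pmR$. Together they have at most
\[
24pmR=216\,pm^2(h+1)<n/4
\]
vertices. We attach all remaining vertices to $r$ as leaves, so that
Lemma~\ref{l:ballast} applies.

We perform one \emph{stage} for each odd $j\le b/2$, in increasing order. At the
start of stage $j$, the part of the chain from $C_j$ onward is intact and loaded,
and $z_j$ is a child of $r$. Each earlier cell is attached separately to $r$. Let
$K$ be the tree without the subtree of $z_{j+1}$ at this time. It does not change
during the stage. In the swaps described explicitly below, the moving player has
level at most $2\ell+1$, and all vertices of $K\cup C_{j+1}\cup C_{j+2}$ outside
its subtree have level at most $3\ell+1$. So these vertices are at distance less
than $k$ from it. We use three facts.

\smallskip\noindent
(a) \emph{The costs $\gamma_t=c_{x^+_t}(K)=c_{x^-_t}(K)$ satisfy
$\gamma_t-\gamma_{t+1}\ge2\Delta$.}
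The two costs agree by symmetry. Within a level, the difference is $2\Delta$
by~\eqref{e:weight}. If the $t$-th site is the last one of its level, then its
parent is the last site of the level above. By Lemma~\ref{l:ballast}, the
difference is then at least $n/2-2\Delta(q-1)$. This is at least $2\Delta$, since
$4\Delta q\le12pmR\le n$.

\smallskip\noindent
(b) \emph{Let a player move from $v\in K$ to $w\in K$, where $c_w(K)<c_v(K)$ and
$\lev(w)\le\lev(v)$. Suppose that $B\setminus K$ hangs from a site of a track
that contains neither $v$ nor $w$, except possibly as its root. Then the swap is
improving.}
Indeed, $\delta=\lev(v)-\lev(w)\ge0$ on $B\setminus K$, so
Lemma~\ref{l:rules}(i) applies.

\smallskip\noindent
(c) \emph{Let $B$ consist of $K$ and two cells $C$ and $\hat C$, attached to
sites with indices $t$ and $t+1$. Then a move from the spine end $e$ of $C$ to the
spine end $\hat e$ of $\hat C$ is improving.}
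Let $z$ and $\hat z$ be the roots of the two cells. By~\eqref{e:weight},
\[
c_e(B)=\gamma_t+\ell|K|+\bigl(c_z(C)+N(\ell-1)-2\mu(C)\bigr)
+\bigl(N\,d(e,\hat z)+c_{\hat z}(\hat C)\bigr).
\]
The symmetric formula holds for $\hat e$, and $d(e,\hat z)=d(\hat e,z)$. Hence
\[
c_e(B)-c_{\hat e}(B)=\gamma_t-\gamma_{t+1}-2\mu(C)+2\mu(\hat C).
\]
This is positive by (a), because any two moments differ by less than $\Delta$.

\smallskip
The stage opens with two swaps. First, $z_{j+2}$ moves from $e_{j+1}$, of level
$2\ell$, to $x^+_1$. This is improving by Lemma~\ref{l:ballast}. Second,
$z_{j+1}$ moves from $e_j$, of level $\ell$, to $x^-_2$. This is improving by
Lemma~\ref{l:ballast} and (b), since $\ell n/2>2pn$.

We then perform one \emph{round} for each odd $t\le pq-3$. At its start, all
cells from $C_{j+1}$ onward are loaded. The cell $C_{j+1}$ hangs alone from
$x^-_{t+1}$, and $C_{j+2}$ hangs from $x^+_t$ with the rest of the chain.
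\begin{enumerate}
\item The player $z_{j+3}$ moves from $e_{j+2}$ to $e_{j+1}$, by (c).
\item The cell $C_{j+2}$ is unloaded, by Lemma~\ref{l:unload}.
\item The player $z_{j+2}$ moves to $x^+_{t+2}$, by (a) and (b).
\item The player $z_{j+3}$ moves back to $e_{j+2}$, by (c).
\item A wave starts at $C_{j+2}$, by Lemma~\ref{l:wave}.
\item The player $z_{j+1}$ moves to $x^-_{t+3}$, by (a) and (b).
\end{enumerate}
This restores the starting condition with $t+2$ in place of $t$. After the last
round, $z_{j+1}$ moves to $r$, and then $z_{j+2}$ moves to $r$. Both swaps are
improving by Lemma~\ref{l:ballast}, together with (b) for the first one. Stage
$j+2$ can now begin.

There are $\Omega(b)$ stages, each with $\Omega(pq)$ rounds. The wave of each
round contains at least $b/2-3$ unloadings, each with at least $(p-1)mq$ swaps.
By~\eqref{e:q} and the choice of $b$ and $m$, the total number of swaps is
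\[
\Omega(b^2p^2mq^2)=\Omega\Bigl(\frac{p^4m^5}{n^{2/p}\log^2n}\Bigr)
=\Omega\Bigl(\frac{p^{3/2}n^{5/2}}{n^{2/p}\log^{9/2}n}\Bigr).
\]
Here $p^{3/2}=\Omega(\min\{k^{3/2},n^{1/2}\}/\log^{1/2}n)$. Finally, either
$p=\lfloor k/40\rfloor\ge k/50$, or $p=\Theta((n/\log n)^{1/3})$ and
$n^{2/p}=\Order(1)$. In both cases $n^{2/p}=\Order(n^{100/k})$.
\end{proof}

\subsection{The MAX-SG}

\begin{theorem}\label{t:max-low}
We have $\tM(n,3)=\Theta(n)$, and $\tM(n,k)=\Theta(n^2+nk^2)$ for $4\le k\le n$.
\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{t:max-up}. For the lower bounds, we assume
$n\ge5$ and check each swap with Lemma~\ref{l:char}(ii).

For $k=3$, join $\lfloor(n-1)/2\rfloor$ paths of length two at a common center,
with one more leaf at the center if $n$ is even. The end of each path can move to
the center, which lowers its cost in its view from three to two.

For $k\ge4$, start from the path $x_1\dots x_n$. For $i=2,\dots,n-3$, the players
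$x_1,\dots,x_{i-1}$ are leaves of $x_i$, and they move one at a time to
$x_{i+1}$. A moving player sees $x_{i+3}$ at distance four. After its swap,
$x_1,\dots,x_i$ are within distance three, and every other vertex is one step
closer. So all these $\binom{n-3}2$ swaps are improving.

It remains to prove the bound $\Omega(nk^2)$, and we may assume $k\ge20$. Put
$s=\lfloor(k-2)/18\rfloor$. Take a path $x_{-3s}\dots x_{3s}$ and a second path of
$3s$ vertices, whose end $u$ is attached to $x_{3s}$. Attach the remaining
$n-9s-1\ge n/2$ vertices to $x_{-s}$ as leaves. The diameter will never exceed
$9s<k$, so every player sees the whole tree.

The player $u$ is attached successively to $x_j$ for
$j=3s,-(3s-1),3s-2,\dots,\pm2s$. Its cost at $x_j$ is $1+3s+|j|$, so each of its
moves is improving. In each of these $s+1$ positions, every added leaf walks along
the path, one edge per swap, from one of $x_{-s},x_s$ to the other, toward $u$.
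By symmetry, let $j>0$. For $|i|\le s$ we have $j\ge2i$, so a leaf at $x_i$ has
cost $1+3s+j-i$. This decreases with each step. The leaves make at least
$(s+1)\cdot2s\cdot n/2=\Omega(nk^2)$ improving swaps.
\end{proof}

\section{Conclusion}\label{s:con}

We studied how long pessimistic players can keep improving when the initial
network is a tree. For the MAX-SG, we determined this time up to a constant factor
for every $k$. For the SUM-SG, we lowered the cubic bound to
$\Order(k^{3/2}n^{5/2}\log n)$ for small views, and determined the time up to
polylogarithmic factors for $k\ge\log n$. With global information, the known
cubic bounds are tight in both games.

Three questions remain. The first is the exact exponent of the SUM-SG for a fixed
$k$. Our bounds show that it approaches $5/2$ as $k$ grows, but
Theorem~\ref{t:sum-low} says nothing about values such as $k=4$. The second is the
correct power of $\log n$. The third is the worst-case convergence time when the
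order of the players is arbitrary but each of them must choose a best response.

\end{document}
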